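\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Match Arms on Reported Variances (MARV) for Model-Free and Minimax Estimation of the Target Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A small or single-arm trial often has to borrow from earlier trials that published only means and variances. The InMASS method of Hanada and Kojima does so under covariate shift, but its consistency rests on a correct linear outcome model. This study removes the outcome model and the need for a density ratio, and lets every source trial have its own unknown covariate distribution. The proposed estimator is consistent for every continuous regression function of at most quadratic growth when the $K$ source arms have size $o(\log K)$. Under smoothness conditions it is asymptotically normal, with a consistent variance estimator. We also determine the minimax risk up to constants. For arms of size $n\ge3$, $p$ covariates, smoothness $s\le2$ and a bounded target density, the mean squared error due to borrowing is of order $K^{-2s/\{(n-1)p+\max(2s,p)\}}$, and the estimator attains it. For a single-arm target, no estimator is uniformly consistent if the covariate variances are withheld, or if the arm size exceeds a constant multiple of $\log K$.
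\end{abstract}

\section{Introduction}
Trials in rare diseases often recruit few participants, and some have no control group. Earlier trials may contain the missing information, but their individual participant data (IPD) are seldom released. What remains is aggregate data (AD): for each arm, the sample size and the means and variances of the outcome and the covariates. Since the earlier trials enrolled different populations, these summaries must be adjusted before they describe the target population.

\citet{hk} proposed InMASS for this purpose. It fits a meta-regression, generates artificial IPD from the fit, and weights them by a density ratio. Their main result, Theorem~1, asserts consistency and asymptotic normality under covariate shift as the total sample size grows. Their Theorem~2 asserts that $K$ source trials reduce the variance by a factor $O(K^{-1})$. The proofs take the density ratio as known and treat the generated outcomes as draws from the true conditional distribution. The latter step needs a correct individual-level linear model, and Section~\ref{sec-num} shows that consistency can fail without one.

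More recent methods also use a model. \citet{shi} obtain asymptotic normality from AD for a parametric conditional treatment effect, and \citet{huang} use parametric models for the outcome and for the shift. Without a model, a fixed collection of published moments generally gives only partial identification \citep{moon,esser,luo}. This is a form of ecological bias, whose cause is known to be the variation of covariates within groups \citep{wakefield}. \citet{hoshino} shows that summaries of many small clusters can identify polynomial regressions among random effects. To our knowledge, earlier work gives neither model-free consistency nor optimal rates for a target effect from arm-level means and variances.

This study makes three contributions. First, Theorem~\ref{th1} proves consistency and asymptotic normality from the data that InMASS uses, with no parametric outcome model, no density ratio and no model for the source covariate distributions. It also covers the linear case at the parametric rate. Second, Theorem~\ref{th2} gives the minimax risk in every dimension, without logarithmic gaps, for smoothness up to two (up to three for one covariate). It shows that the order $K^{-1}$ is attainable exactly when the departure from the working polynomial model is $O(K^{-1/2})$. Third, Theorem~\ref{th3} shows that the covariate variances and the restriction on arm size cannot be dispensed with.

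The method rests on one observation. The reported means and variances determine the mean squared distance from the participants of an arm to any given point. They therefore reveal which arms happen to be nearly homogeneous, and such an arm can be used almost like one individual. The idea is related to the use of ``near stayers'' in panel data \citep{gp}. We combine it with local polynomial weighting \citep{stone} and with worst-case bias bounds in the manner of \citet{ak}. The harder part is the converse, that the other arms cannot improve the rate. Its proof uses the representation of symmetric measures as signed mixtures of product measures \citep{jky,janson}, a tool that \citet{hoshino} also uses for non-identification.

Section~\ref{sec-prelim} gives the setting. Section~\ref{sec-method} presents the method and the theorems. Section~\ref{sec-num} contains exact numerical examples, and Section~\ref{sec-disc} discusses limitations. The proofs are in Appendix~\ref{app}.

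\section{Preliminaries}\label{sec-prelim}

\subsection{Estimand: Treatment effect in the target population}
Let $X$ be a vector of $p$ covariates and let $Y_0,Y_1$ be the potential outcomes. In the target population $T$, the distribution $Q$ of $X$ is concentrated on $[0,1]^p$. Put $m_j(x)=\E_T[Y_j\mid X=x]$. The estimand is
\[
\delta_T=\E_T[Y_1-Y_0]=\int(m_1-m_0)\,dQ ,
\]
which \citet{hk} call the conditional average treatment effect for $T$.
\begin{enumerate}
\item[(A1)] \textbf{Sampling}: The target trial has $n_T$ independent participants from $T$. They are randomized to groups $T_0,T_1$ of fixed sizes $n_{T0},n_{T1}\ge0$. For each $j\in\{0,1\}$ there are $K_j$ source arms. Arm $k$ has $n_{kj}\ge2$ i.i.d.\ participants, whose covariates follow an unknown distribution $P_{kj}$ on $\R^p$. All samples are independent.
\item[(A2)] \textbf{Covariate shift in mean}: Every participant who receives treatment $j$ has outcome $Y=m_j(X)+\varepsilon$, where $\E[\varepsilon\mid X]=0$ and $\E[\varepsilon^2\mid X]\le1$. Moreover, $|m_j|\le1$ on $[0,1]^p$.
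\end{enumerate}
The bounds equal to one fix the scale. Only the conditional mean has to be shared between trials.

\subsection{Assumptions on the accessible information}
We observe the IPD of the target trial. For each source arm we observe $n_{kj}$, the outcome mean $\bar y_{kj}$, the unbiased outcome variance $\hat\sigma^2_{kj}$, the covariate means $\bar x_{kj}$ and the $p$ unbiased covariate variances. Correlations are not reported.

Overlap is required only of the pooled distribution $\bar P_j=K_j^{-1}\sum_kP_{kj}$. We use the first condition below for consistency and the second for rates.
\begin{enumerate}
\item[(C1)] \textbf{Overlap of supports}: $\liminf\bar P_j(O)>0$ for every open set $O$ that meets the support of $Q$.
\item[(C2)] \textbf{Overlap of densities}: $\bar P_j(A)\ge c_*{\rm vol}(A)$ for all Borel sets $A\subset[0,1]^p$, where $c_*>0$.
\end{enumerate}
Condition (C1) allows discrete covariates and is weaker than a bound on $dQ/d\bar P_j$.

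For $s>0$ let $d=\lceil s\rceil-1$. We write $m\in\cH(s,L)$ if for every $x\in\R^p$ there is a polynomial $\pi_x$ of degree at most $d$ such that
\[
|m(x')-\pi_x(x')|\le L\|x'-x\|^s\qquad\text{for all }x'\in\R^p .
\]
Thus $\cH(2,0)$ is the linear model, and $L$ measures the departure from it.

\begin{example}[External control]
The target trial is single-arm, so $n_{T0}=0$, and all control outcomes come from the source arms.
\end{example}
\begin{example}[Augmented trial]
The target trial has two groups, and source arms supplement one or both.
\end{example}

\section{Methods}\label{sec-method}

\subsection{Overview of the method}
MARV has three steps, which are carried out for each treatment group. We omit $j$ when one group is under discussion.
\begin{enumerate}
\item[(1)] \textbf{Distance}: Compute from the AD the distance between each source arm and each target participant.
\item[(2)] \textbf{Matching}: Predict each target participant's outcome by a weighted sum of the outcome means of close arms.
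\item[(3)] \textbf{Combination}: Average the predictions and combine them with the observed target outcomes.
\end{enumerate}

\subsection{Controlling the bias with the reported variances}
Let $\hat P_k$ be the unobserved empirical covariate distribution of arm $k$, and let $S_k^2$ be the sum of its $p$ reported covariate variances. The quantity
\[
\rho_k(x)^2=\int\|x'-x\|^2\,d\hat P_k(x')=\|\bar x_k-x\|^2+\frac{n_k-1}{n_k}S_k^2
\]
is observed. Put $s_*=3$ if $p=1$ and $s_*=2$ otherwise. For $s\le s_*$, the integral of any polynomial of degree at most $d$ against $\hat P_k$ is also observed.

A \emph{rule} is a family of weights $a_k(x)$ that depend only on $x$ and on the source covariate summaries. It gives the prediction $\hat m(x)=\sum_ka_k(x)\bar y_k$. The rule is \emph{balanced} at $x$ if
\begin{equation}\label{balance}
\sum_ka_k(x)\int\pi\,d\hat P_k=\pi(x)\quad\text{for all polynomials $\pi$ of degree at most $d$}.
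\end{equation}
Let $\cX$ denote all source covariates, and define
\[
B(x)=\E[\hat m(x)\mid\cX]-m(x),\quad
b(x)=\sum_k|a_k(x)|\,n_k^{(s/2-1)_+}\rho_k(x)^s,\quad
v(x)=\sum_k\frac{a_k(x)^2}{n_k}.
\]

\begin{prop}[Observable bias bound]\label{prop1}
Assume (A1), (A2) and $m\in\cH(s,L)$. If the rule is balanced at $x$, then $|B(x)|\le Lb(x)$ and $\Var[\hat m(x)\mid\cX]\le v(x)$.
\end{prop}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}
The proposition holds in finite samples, for any number of arms of any size.

\subsection{Choosing the weights}
The \emph{nearest-arm rule} gives equal weights, with sum one, to the $\lceil K^{1/2}\rceil$ arms with the smallest $\rho_k(x)$. Ties are broken by index.

The \emph{block rule} exploits smoothness $s\le s_*$. It assumes (C2) and $n_k\le n$. Let $\phi$ be the vector of the $q$ monomials of degree at most $d$. Choose nodes $z_1,\dots,z_q\in(0,1)^p$ for which $(\phi(z_1),\dots,\phi(z_q))$ is invertible. Since $d\le2$, we can choose $c_0>0$ so small that:
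\begin{itemize}
\item the closed balls of radius $c_0$ around the nodes are disjoint subsets of $(0,1)^p$;
\item the matrices $(\int\phi\,d\nu_1,\dots,\int\phi\,d\nu_q)$ have uniformly bounded inverses over all probability measures with $\int\|z-z_l\|^2d\nu_l(z)\le c_0^2$.
\end{itemize}
Let $v_0$ be the volume of one such ball, and put $c_1=(c_*v_0)^n/2$ and $M_H=\lceil c_1KH^{np}\rceil$.

For each dyadic $H\in\{1,1/2,1/4,\dots\}$, partition $[0,1]^p$ into cubes of side $H$. Arm $k$ is \emph{attached} to node $l$ of the cube with lower corner $y$ if $\rho_k(y+Hz_l)\le c_0H$. For given $H$, an arm is attached to at most one node of one cube. A cube is \emph{full} if each of its nodes has at least $M_H$ attached arms, and we then keep the first $M_H$ arms at each node.

Fix a dyadic bandwidth $h$. For a point $x$, take the smallest full cube that contains $x$ and has side $H=H(x)\ge h$. Give each kept arm of its node $l$ the weight $\alpha_l(x)/M_H$, where $\alpha(x)$ solves \eqref{balance}. After rescaling the cube, the choice of $c_0$ shows that $\alpha(x)$ is unique and uniformly bounded. If there is no such cube, all weights are zero.

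\subsection{Estimating the treatment effect}
Choose borrowing fractions $\gamma_j\in[0,1]$, with $\gamma_j=1$ if $n_{Tj}=0$. For target participant $i$ with covariates $X_i$ and outcome $y_i$, define
\[
\hat\xi_i=\sum_{j=0}^1(2j-1)\Big\{\frac{\gamma_j}{n_T}\hat m_j(X_i)+\frac{1-\gamma_j}{n_{Tj}}1(i\in T_j)\,y_i\Big\},
\]
where the second term is omitted if $\gamma_j=1$. Put $w_{kj}=n_T^{-1}\sum_ia_{kj}(X_i)$. The estimator and its variance estimator are
\[
\hat\delta=\sum_{i=1}^{n_T}\hat\xi_i,\qquad
\hat\sigma^2=\sum_j\sum_{i\in T_j}\Big(\hat\xi_i-\frac1{n_{Tj}}\sum_{i'\in T_j}\hat\xi_{i'}\Big)^2+\sum_j\gamma_j^2\sum_k\frac{w_{kj}^2\hat\sigma_{kj}^2}{n_{kj}} .
\]
Let $\xi_i$ be $\hat\xi_i$ with $m_j$ in place of $\hat m_j$. Define $\bar w_{kj}=\int a_{kj}\,dQ$, $U_j=\sum_k\bar w_{kj}^2/n_{kj}$ and
\[
\sigma_T^2=\sum_i\Var[\xi_i],\qquad
\sigma^2=\sigma_T^2+\sum_j\gamma_j^2\sum_k\bar w_{kj}^2\Var[\bar y_{kj}\mid\cX].
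\]
Asymptotic normality uses two further conditions.
\begin{enumerate}
\item[(C3)] \textbf{Moments}: $\E[\varepsilon^2\mid X]$ is uniformly bounded away from zero, $\E[\varepsilon^4\mid X]$ is uniformly bounded, and $\liminf n_T\sigma_T^2>0$.
\item[(C4)] \textbf{Regular weights}: With probability tending to one, the rule is balanced on $[0,1]^p$. Moreover, $\int v\,dQ=o_p(1)$ and
$L^2\int b^2dQ+\max_k(\bar w_k/n_k)^2=o_p(n_T^{-1}+U)$.
\end{enumerate}
The last part of (C3) follows from the first unless $\gamma_0=\gamma_1=1$ and $m_1-m_0$ is constant under $Q$.

\begin{theorem}[Consistency and asymptotic normality without an outcome model]\label{th1}
Assume (A1) and (A2). Fix $Q$, $m_j$ and $\gamma_j$; the source distributions and sizes may change along the sequence. Let $n_T\to\infty$, and let $n_{Tj}\to\infty$ if $\gamma_j<1$. The conditions below on $m_j$, the source arms and the rule apply to the groups with $\gamma_j>0$.
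\begin{enumerate}
\item[(i)] Suppose that $m_j$ is continuous with $m_j(x)=O(1+\|x\|^2)$, that (C1) holds, and that $K_j\to\infty$ with $\max_kn_{kj}=o(\log K_j)$. Then the nearest-arm rule gives $\hat\delta\to\delta_T$ in probability.
\item[(ii)] Suppose that $m_j\in\cH(s,L)$ with $s\le s_*$, and that (C3) and (C4) hold. Then $(\hat\delta-\delta_T)/\sigma\to N(0,1)$ in distribution, and $\hat\sigma^2/\sigma^2\ge1-o_p(1)$.
\item[(iii)] Suppose that $m_j\in\cH(s,L)$ with $s\le s_*$, that (C2) and (C3) hold, and that $K_j\to\infty$ with $n_{kj}\le n$ for a fixed $n$. Use the block rule with
\begin{equation}\label{bandwidth}
h_j\to0,\qquad \frac{K_jh_j^{np}}{\log K_j}\to\infty,\qquad
h_j^{2s}=o\Big(\frac1{n_T}+\frac1{K_jh_j^{(n-1)p}}\Big).
\end{equation}
Then (C4) holds, $\hat\sigma^2/\sigma^2\to1$ in probability, and $(\hat\delta-\delta_T)/\hat\sigma\to N(0,1)$ in distribution.
\end{enumerate}
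\end{theorem}

Bandwidths that satisfy \eqref{bandwidth} exist whenever $s>p/2$. For any $s$, they exist if $n_T=o\{(K_j/\log K_j)^{2s/(np)}\}$.

Part (ii) includes the linear setting of InMASS, with arms of any size. Let $L=0$, $N=\sum_kn_k\to\infty$, $\bar\phi_k=\int\phi\,d\hat P_k$ and $G=N^{-1}\sum_kn_k\bar\phi_k\bar\phi_k^\top$. Suppose that $\max_k\|\bar\phi_k\|$ and $\|G^{-1}\|$ are $O_p(1)$. The meta-regression rule $a_k(x)=n_k\phi(x)^\top G^{-1}\bar\phi_k/N$ is balanced. For this rule, $\int v\,dQ$ and $U$ are of exact order $N^{-1}$, and $\max_k|\bar w_k|/n_k=O_p(N^{-1})$. Hence (C4) holds.

\subsection{Optimality}
Fix $n\ge3$ and $0<c_*\le(2\pi e)^{-p/2}/4$. Let $0\le L\le1$ and $2\le\Lambda\le\infty$. Consider all models that satisfy (A1), (A2) and (C2), with $n_{kj}=n$, $m_0,m_1\in\cH(s,L)$, and a target density bounded by $\Lambda$. The value $\Lambda=\infty$ means that $Q$ is unrestricted. Let $\risk$ be the minimax mean squared error for $\delta_T$ over this class, among all estimators based on the accessible information. Define $r(0)=1$ and, for $K\ge1$,
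\[
V(h)=\frac{\min(1,\Lambda h^p)}{Kh^{np}},\qquad
r(K)=\min_{K^{-1/(np)}\le h\le1}\{L^2h^{2s}+V(h)\}.
\]

\begin{theorem}[Minimax risk]\label{th2}
Let $0<s\le s_*$, and let $L>0$ if $s\le1$. With the convention $1/0=\infty$,
\begin{equation}\label{minimax}
\risk\asymp\frac1{n_T}+\sum_{j=0}^1\min\Big\{\frac1{n_{Tj}},\ r(K_j)\Big\}.
\end{equation}
The constants depend only on $(n,p,s,c_*)$, and also on $L$ if $s\le1$. The block rule attains the upper bound. The lower bound holds for every $s>0$, even if each source arm also publishes the list of its individual outcomes.
\end{theorem}

For fixed $L>0$,
\begin{equation}\label{rates}
r(K)\asymp
\begin{cases}
K^{-2s/\{(n-1)p+\max(2s,p)\}}&\text{if $\Lambda<\infty$ is fixed},\\
K^{-2s/(2s+np)}&\text{if }\Lambda=\infty .
\end{cases}
\end{equation}
If $L$ varies with $K$, then $r(K)=O(K^{-1})$ if and only if $L=O(K^{-1/2})$. Indeed, $r(K)\le L^2+K^{-1}$, and $V(h)=O(K^{-1})$ forces $h$ to stay away from zero. Even then the term $n_T^{-1}$ remains, because the source arms say nothing about $Q$.

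The next theorem shows that two ingredients of Theorem~\ref{th1} are needed by every method.

\begin{theorem}[Limits of borrowing]\label{th3}
\mbox{}
\begin{enumerate}
\item[(i)] If the covariate variances are withheld in the setting of Theorem~\ref{th2}, then $\risk\ge c\max_j\min(L^2,n_{Tj}^{-1})$, with $c>0$ independent of $K_0$ and $K_1$.
\item[(ii)] Let the target trial be single-arm, with $Q$ the point mass at $0$ and $m_1=0$. There are an absolute constant $C_0$ and two bounded smooth functions $m^+,m^-$ with the following property. If all control arms have size $n\to\infty$ with $n\ge C_0\log K_0$, then every estimator $\tilde\delta$ satisfies
\[
\liminf\ \sup\ \Pr(|\tilde\delta-\delta_T|\ge1)\ge1/2 .
\]
The supremum is over models satisfying (A1) and (A2) with $m_0\in\{m^+,m^-\}$ and $dQ/dP_{k0}\le200$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorems \ref{th1}--\ref{th3}]
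See Appendix~\ref{app}.
\end{proof}
By Theorems~\ref{th1}(i) and \ref{th3}(ii), the critical arm size for model-free consistency is of order $\log K$. Growth of the total sample size is not sufficient, even with a bounded density ratio.

\section{Numerical examples}\label{sec-num}
Both examples are exact calculations; no simulation was run.

\subsection{A nonlinear outcome}
Let $p=1$, $Q$ be uniform on $[0,1]$, $m_0=0$ and $m_1(x)=x^2$, so that $\delta_T=1/3$. All trials are randomized 1:1. Half of the source trials have $N(-1,1)$ covariates and half have $N(1,1)$ covariates. Covariate shift holds, and the density ratio is bounded.

As the source trials grow, every treated mean tends to $2$ and every control mean to $0$. The linear meta-regression therefore has limiting slope zero, and the generated treated outcomes have limiting mean $2$ at every covariate value. If the target trial is a vanishing fraction of all participants, the InMASS estimator tends to $2$, even with the true weights.

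\subsection{Size of the optimal exponent}
Table~\ref{tab} evaluates \eqref{rates} for $s=2$. The rate deteriorates quickly with the arm size and with the number of covariates.
\begin{table}[h]
\centering
\caption{The exponent $a$ in $r(K)\asymp K^{-a}$ for $s=2$.}\label{tab}
\begin{tabular}{llccc}
\hline
&Target distribution&$n=3$&$n=10$&$n=50$\\ \hline
$p=1$&bounded density&$2/3$&$4/13$&$4/53$\\
&unrestricted&$4/7$&$2/7$&$2/27$\\
$p=5$&bounded density&$4/15$&$2/25$&$2/125$\\
&unrestricted&$4/19$&$2/27$&$2/127$\\ \hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec-disc}
This study shows that arm-level means and variances support consistent and asymptotically normal estimation of a target effect without an outcome model. Proposition~\ref{prop1} turns the covariate variances into a bias bound, and Theorem~\ref{th1} builds inference on it. Theorem~\ref{th2} shows that no other use of the same data has a better worst-case rate.

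The model-free theory is relevant when there are many small units, such as sites or small cohorts. For a few large trials, its message is negative: borrowing must rely on a model or accept a bias that does not vanish. In that case Proposition~\ref{prop1} provides a sensitivity analysis in $L$ for ordinary meta-regression.

Several limitations remain. We assume bounded target covariates, and (A2) excludes between-trial effects that the covariates do not explain. The block rule is not adaptive, since its tuning uses the parameters of the class. For $s>s_*$ we prove only the lower bound. In that range the outcome variance may carry information on unreported covariate moments, and we do not know the optimal rate. Finally, the lower bounds use irregular source distributions, so faster rates may be possible if those distributions are known to be smooth.

\appendix
\section{Appendix: Proofs}\label{app}
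The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Upper bounds}
\begin{proof}[Proof of Proposition \ref{prop1}]
Since $\pi_x(x)=m(x)$, balance gives $B(x)=\sum_ka_k(x)\int(m-\pi_x)\,d\hat P_k$. For $s\le2$, Jensen's inequality bounds $\int\|x'-x\|^sd\hat P_k(x')$ by $\rho_k(x)^s$. For $s>2$, the inequality $\sum_it_i^s\le(\sum_it_i^2)^{s/2}$ bounds it by $n_k^{s/2-1}\rho_k(x)^s$. The variance bound follows from independence and (A2).
\end{proof}

We use three facts repeatedly. First, if $n_k\le n$, the number of arms whose participants all lie in a set $O$ is a sum of independent indicators. By Jensen's inequality its mean satisfies
\begin{equation}\label{jensen}
\sum_kP_k(O)^{n_k}\ge K\bar P(O)^n .
\end{equation}
By Chernoff's bound, such a sum with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. Under (C2), take $O$ to be the ball of radius $c_0H$ around a node. The right side of \eqref{jensen} is then at least $2c_1KH^{np}$, so
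\begin{equation}\label{full}
\Pr(\text{a given cube of side $H$ is not full})\le q\exp(-c_1KH^{np}/4).
\end{equation}
Second, with $\bar\varepsilon_{kj}$ the mean error of an arm,
\begin{equation}\label{decomp}
\hat\delta-\delta_T=\sum_i(\xi_i-\E\xi_i)+\sum_j(2j-1)\gamma_j\Big\{\sum_kw_{kj}\bar\varepsilon_{kj}+\frac1{n_T}\sum_iB_j(X_i)\Big\}.
\end{equation}
Third, given $\cX$, each $w_k$ is an average of i.i.d.\ variables with mean $\bar w_k$. Hence
\begin{equation}\label{wbar}
\E\Big[\sum_k\frac{(w_k-\bar w_k)^2}{n_k}\Bigm|\cX\Big]\le\frac1{n_T}\int v\,dQ .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
(i) Cover the support of $Q$ by finitely many open balls of radius $\epsilon$ centred in the support. For each ball, (C1) and the size condition make the bound \eqref{jensen} equal to $K^{1-o(1)}$. With probability tending to one, each ball therefore contains at least $\lceil K^{1/2}\rceil$ whole arms. On this event, $\rho_k(x)\le2\epsilon$ for every $x$ in the support and every arm selected for $x$.

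By continuity and quadratic growth, for each $\epsilon'>0$ there is $C'$ such that $|m(x')-m(x)|\le\epsilon'+C'\|x'-x\|^2$ for $x\in[0,1]^p$ and $x'\in\R^p$. Thus $|B|\le\epsilon'+4C'\epsilon^2$ on the support. Choosing $\epsilon'$ and then $\epsilon$ small shows that the bias term in \eqref{decomp} is $o_p(1)$. The source error term has conditional variance at most $\max_kw_k\le K^{-1/2}$, and $\sigma_T^2\to0$.

(ii) By (C3), $\sigma^2\ge c(n_T^{-1}+\sum_j\gamma_j^2U_j)$, and $\sigma_T^2\ge c/n_{Tj}$ whenever $\gamma_j<1$. Proposition~\ref{prop1} and (C4) show that the bias term in \eqref{decomp} is $o_p(\sigma)$. By \eqref{wbar}, replacing $w$ by $\bar w$ in \eqref{decomp} changes it by $o_p(n_T^{-1/2})$. Given $\cX$, what remains is a sum of independent centred variables, one for each participant, with total variance $\sigma^2$. For the target participants,
\begin{equation}\label{fourth}
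\sum_i\E\xi_i^4\le C\Big(n_T^{-3}+\sum_{j:\gamma_j<1}n_{Tj}^{-3}\Big)=o(\sigma_T^4).
\end{equation}
For the source participants of a group, the fourth moments sum to at most $CU\max_k(\bar w_k/n_k)^2=o_p(\sigma^4)$. Lyapunov's theorem, applied conditionally on $\cX$, gives the normal limit.

Consider the first part of $\hat\sigma^2$ with $\xi_i$ in place of $\hat\xi_i$. Its mean differs from $\sigma_T^2$ by at most $2\max_i\Var[\xi_i]$, and its variance is at most $C\sum_i\E\xi_i^4$. By \eqref{fourth} it equals $\sigma_T^2\{1+o_p(1)\}$. Since $U\le\int v\,dQ$, (C4) gives $\int(L^2b^2+v)\,dQ=o_p(1)$. Hence $\sum_i(\hat\xi_i-\xi_i)^2=o_p(n_T^{-1})$, and the triangle inequality gives the same conclusion with $\hat\xi_i$.

For the second part, fix a group with $\gamma>0$ and put $e_k=\gamma^2w_k^2/n_k$. By (C4) and \eqref{wbar}, $\sum_ke_k=O_p(\sigma^2)$ and $\max_ke_k/n_k=o_p(\sigma^2)$. Write $\hat\sigma_k^2=s^2_{\varepsilon,k}+2s_{m\varepsilon,k}+s^2_{m,k}$ in terms of the sample variances and covariance of $\varepsilon$ and $m(X)$ in arm $k$. Put $D=\sum_ke_ks^2_{m,k}\ge0$, and condition on all source and target covariates.

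The sum $\sum_ke_ks^2_{\varepsilon,k}$ has mean $\gamma^2\sum_kw_k^2\Var[\bar y_k\mid\cX]$. By \eqref{wbar}, $w$ may be replaced here by $\bar w$ with error $o_p(\sigma^2)$. The variance of the sum is at most $C\sum_ke_k^2/n_k=o_p(\sigma^4)$. The cross term has mean zero and variance at most $CD\max_ke_k/n_k$. Summing over the groups,
\begin{equation}\label{varest}
\hat\sigma^2=\{1+o_p(1)\}\Big(\sigma^2+\sum_jD_j\Big).
\end{equation}

(iii) By \eqref{full} and a union bound, all $h^{-p}\le K$ cubes of side $h$ are full with probability tending to one. On this event the rule is balanced, $b\le Ch^s$ and $v\le C/M_h\to0$. The weights $\bar w_k$ of the $qM_h$ kept arms of a cube $I$ sum to $Q(I)$. Two applications of the Cauchy--Schwarz inequality give
\[
U\ge\frac{\sum_IQ(I)^2}{nqM_h}\ge\frac{h^p}{nqM_h}\ge\frac c{Kh^{(n-1)p}} .
\]
Each nonzero weight is shared by at least $M_h$ arms, so $\max_k\bar w_k^2\le nU/M_h$. Together with \eqref{bandwidth}, this proves (C4).

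All participants of a kept arm lie within $\sqrt n\,c_0h$ of a node. Since $m$ is uniformly continuous on bounded sets, $s^2_{m,k}\to0$ uniformly over the kept arms. Thus $D=o_p(\sigma^2)$, and \eqref{varest} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th2}]
Take $\gamma_j=0$ if $n_{Tj}^{-1}\le r(K_j)$, and $\gamma_j=1$ otherwise. The first term of \eqref{decomp} then has variance at most a constant times \eqref{minimax}. Consider a group with $\gamma=1$. If $K=0$, then $\hat m=0$ has error at most one. Otherwise, let $h$ be the minimizer in $r(K)$, rounded up to a dyadic number, so that $Kh^{np}\ge1$. Since $v\le C$, \eqref{decomp} and \eqref{wbar} reduce the claim to
\[
\E U+\E\int B^2dQ\le C\{L^2h^{2s}+V(h)\}.
\]

Split $\bar w=\sum_H\bar w^{(H)}$, where $\bar w^{(H)}_k=\int a_k(x)1\{H(x)=H\}\,dQ(x)$. A cube $I$ of side $H$ contributes at most $qM_H$ entries to $\bar w^{(H)}$, each bounded by $CQ(I)/M_H$. Since $Q(I)\le\min(1,\Lambda H^p)$,
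\[
\|\bar w^{(H)}\|^2\le C\sum_IQ(I)^2/M_H\le CV(H).
\]
As $V(2H)\le2^{-(n-1)p}V(H)$, the triangle inequality gives $U\le CV(h)$.

If $H(x)$ exists, then $|B(x)|\le CLH(x)^s$. If it does not, then $|B(x)|\le1$ and the unit cube is not full. If $H(x)=2^th$ with $t\ge1$, then the cube of side $2^{t-1}h$ containing $x$ is not full. By \eqref{full},
\[
\E B(x)^2\le CL^2h^{2s}\Big\{1+\sum_{t\ge1}2^{2st}\exp(-c2^{(t-1)np})\Big\}+qe^{-cK}\le C(L^2h^{2s}+K^{-1}).
\]
Finally, $K^{-1}=V(1)\le V(h)$.
\end{proof}

\subsection{Masking the heterogeneous arms}
We build a family of models in which the arms with spread-out covariates, taken together, carry no information. Let $\Gamma$ be the standard normal distribution on $\R^p$. For $x=(x_1,\dots,x_n)\in(\R^p)^n$, let $t(x)$ be the vector of covariate means and variances, and put $\|x^\perp\|^2=\sum_i\|x_i-\bar x\|^2$. This is a function of $t(x)$. Conditional expectations in this subsection are under the product measure $\Gamma^n$.

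Fix smooth functions $u_+,u_-,f,g$ of period one with the following properties on $[0,1]$.
\begin{itemize}
\item The functions $u_\pm\ge0$ have integral one. They are positive exactly on $(0,0.35)$ and on $(0.4,0.75)$, respectively.
\item $|f|\le1$, with $f=1$ on $[0,0.35]$, $f=-1$ on $[0.4,0.75]$ and $f=0$ on $[0.8,0.95]$.
\item $0\le g\le1$, and $g$ is positive exactly on $(0.8,0.95)$.
\end{itemize}
For a frequency $\omega>0$ and signs $\tau\in\{\pm1\}^n$, put $\Psi_\tau(x)=\prod_iu_{\tau_i}(\omega\one^\top x_i)$.

\begin{lemma}\label{lem1}
Let $n\ge3$. There are $c_2,R_0>0$, depending only on $n$ and $p$, such that for all $\tau$:
\begin{enumerate}
\item[(a)] $\E[\Psi_\tau\mid t]\ge c_2$ wherever $\omega\|x^\perp\|\ge R_0$;
\item[(b)] $\E[\Psi_\tau\mid\bar x]\ge c_2$ everywhere if $\omega\ge R_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\vartheta_i=\omega\one^\top x_i$. Expand $\Psi_\tau$ in the absolutely convergent Fourier series with terms $\prod_i\hat u_{\tau_i}(\kappa_i)\,e^{2\pi\sqrt{-1}\,\kappa^\top\vartheta}$, $\kappa\in\mathbb Z^n$. The terms with $\kappa_1=\dots=\kappa_n$ sum to the circular convolution $(u_{\tau_1}*\dots*u_{\tau_n})(\sum_i\vartheta_i)$, which is a function of $\bar x$. This convolution is positive everywhere, because the sum of $n\ge3$ open arcs of length $0.35$ covers the circle. By continuity it is at least some $2c_2>0$.

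For every other $\kappa$, the projection $\kappa^\perp$ onto $\one^\perp\subset\R^n$ has norm at least $2^{-1/2}$. Given $t$, the $p$ centred covariate columns are independent and uniform on spheres in $\one^\perp$. One of these spheres has radius at least $\|x^\perp\|/\sqrt p$. The characteristic function of the uniform distribution on the unit sphere of $\R^{n-1}$ is $O(\|\cdot\|^{-(n-2)/2})$ \citep[Chapter VIII]{stein}. Hence the conditional expectations of the remaining terms sum to at most $C(\omega\|x^\perp\|)^{-(n-2)/2}$ in absolute value. This proves (a).

Given only $\bar x$, the conditional expectation of the exponential has modulus $\exp(-2\pi^2p\omega^2\|\kappa^\perp\|^2)$. This proves (b).
\end{proof}

Fix an integer $R\ge\max(8R_0,4)$ and a smooth $\zeta:\R^p\to[0,1]$ that is positive exactly on $(1/4,3/4)^p$. For dyadic $h\le h_1\le1$, let $\cI$ be the set of cubes of side $h$ in $[0,h_1]^p$, with lower corners $y_I$. Put $\omega=R/h$. For $\theta\in\{\pm1\}^\cI$ and a constant $\eta\in(0,1]$, define
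\[
f_\theta(z)=f(\omega\one^\top z)+\eta\,g(\omega\one^\top z)\sum_{I\in\cI}\theta_I\,\zeta\Big(\frac{z-y_I}h\Big),\qquad z\in\R^p .
\]
Let $f_0$ be the first term alone. Then $|f_\theta|\le1$, and $f_\theta=f_0$ on
\[
\cZ=\{z:u_+(\omega\one^\top z)+u_-(\omega\one^\top z)>0\}.
\]
Given the covariates, assign independent labels $\tau_i\in\{\pm1\}$ with means $f_\theta(x_i)$. The label vector $\tau$ has probability $W_\theta^\tau(x)=\prod_i\{1+\tau_if_\theta(x_i)\}/2$. For a finite signed measure $F$ on $(\R^p)^n$, let $\sL_\theta(F)$ be the induced measure of $(t,\tau)$. It is linear in $F$. Let $\Gamma_I$ be $\Gamma$ conditioned on $I$.

\begin{lemma}[Masking]\label{lem2}
For a sufficiently small $\eta=\eta(n,p)$, there are nonnegative measures $\Pi_\theta$ on the set of covariate distributions, each of mass at most $1/4$, such that
\begin{equation}\label{mask}
\sL_\theta(\Gamma^n)+\int\sL_\theta(P^n)\,\Pi_\theta(dP)=\nu+\sum_{I\in\cI}\Gamma(I)^n\,\sL_\theta(\Gamma_I^n),
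\end{equation}
where $\nu$ is nonnegative and does not depend on $\theta$. If $t$ is replaced by $\bar x$, the same holds without the sum over $I$.
\end{lemma}
\begin{proof}
Let $\cE$ be the complement of $\bigcup_II^n$, and put $\Delta_\tau=\E[1_\cE(W_\theta^\tau-W_0^\tau)\mid t]$. Then $|\Delta_\tau|\le n\eta$. Where the integrand is nonzero, one participant lies in the middle part of a cube and another lies outside that cube. They are at least $h/4$ apart, so $\|x^\perp\|\ge h/8$. Thus $\Delta_\tau$ vanishes unless $\omega\|x^\perp\|\ge R_0$. By Lemma~\ref{lem1}(a), the function
\[
\psi_\theta=-\sum_\tau\frac{\Delta_\tau}{\E[\Psi_\tau\mid t]}\,\Psi_\tau\qquad(\text{with }0/0=0)
\]
satisfies $|\psi_\theta|\le C_1\eta$ for a constant $C_1=C_1(n,p)$, and it vanishes outside $\cZ^n$. It is symmetric in the participants, because each coefficient is a function of $t$ that depends on $\tau$ only through the number of plus signs.

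Where $\Psi_{\tau'}>0$, the labels equal $\tau'$ with certainty. Hence $\Psi_{\tau'}W_\theta^\tau=1(\tau=\tau')\Psi_\tau$, and so $\E[\psi_\theta W_\theta^\tau\mid t]=-\Delta_\tau$. This means that
\begin{equation}\label{cancel}
\sL_\theta\{(1_\cE+\psi_\theta)\Gamma^n\}=\sL_0(1_\cE\Gamma^n).
\end{equation}

It remains to realize $\psi_\theta$ by arms with i.i.d.\ participants. For nonempty $A\subset\{1,\dots,n\}$, let $P_{x,A}$ be the empirical distribution of $(x_i)_{i\in A}$. By inclusion--exclusion, $\sum_A(-1)^{n-|A|}|A|^nP_{x,A}^n$ is the sum of the point masses at the $n!$ permutations of $x$. Let $\Pi_\theta$ be the image under $(x,A)\mapsto P_{x,A}$ of the measure
\[
\frac{|A|^n}{n!}\big\{C_1\eta+(-1)^{n-|A|}\psi_\theta(x)\big\}1_{\cZ^n}(x)\,\Gamma^n(dx).
\]
It is nonnegative, and its mass is at most $1/4$ for small $\eta$. By symmetry of $\psi_\theta$,
\[
\int P^n\,\Pi_\theta(dP)=F+\psi_\theta\Gamma^n,
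\]
where $F\ge0$ is concentrated on $\cZ^n$ and does not depend on $\theta$. In particular $\sL_\theta(F)=\sL_0(F)$. With \eqref{cancel}, this gives \eqref{mask} for $\nu=\sL_0(F+1_\cE\Gamma^n)$.

For the last assertion, let $\cE$ be the whole space, condition on $\bar x$, and use Lemma~\ref{lem1}(b).
\end{proof}

\subsection{Lower bounds}
We use Pinsker's inequality, and the fact that the two error probabilities of a test sum to at least one minus the total variation distance \citep[Chapter 2]{tsybakov}. For $\lambda\le1/2$, two $\{\pm1\}$-valued variables with means in $[-\lambda,\lambda]$ have Kullback--Leibler divergence at most $C\lambda^2$.

\begin{proof}[Proof of the lower bound in Theorem \ref{th2}]
It suffices to bound $\risk$ below by a multiple of each of the three terms in \eqref{minimax}.

\emph{Step 1: parametric terms.} Let all source distributions be $\Gamma$. Write $z^{(1)}$ for the first covariate. Take $m_0=0$, and take $m_1(z)=z^{(1)}$ if $s>1$ and $m_1(z)=(L/2)\sin z^{(1)}$ if $s\le1$. The target densities $1\pm cn_T^{-1/2}(2z^{(1)}-1)$ give data distributions with small divergence, and effects that differ by a multiple of $n_T^{-1/2}$. Hence $\risk\ge c/n_T$.

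From now on, fix a group $j$ and let outcomes take values in $\{\pm1\}$. The other group has regression function zero and source distributions $\Gamma$. The problem is then to estimate $\int m\,dQ$. Comparing the constant functions $m=\pm\lambda$ gives $\risk\ge c/(1+K+n_{Tj})$. Since $r(K)\le L^2+K^{-1}$ for $K\ge1$, this settles the cases of bounded $K$ and of $L^2\le K^{-1}$. We may assume that $K$ is large and $L^2>K^{-1}$.

\emph{Step 2: the family of models.} Let $m_\theta=\lambda f_\theta$. Its derivatives of order $l\le d+1$ are bounded by $C\lambda h^{-l}$. Its Taylor remainder of degree $d$ at distance $ah$ is therefore at most $C\lambda\min(a^{d+1},a^d)\le C\lambda a^s$. Thus $m_\theta\in\cH(s,L)$ if $\lambda\le c_3Lh^s$, for a constant $c_3\le1/2$. Outcomes can be generated from the labels by $\E[Y_i\mid\tau_i]=\lambda\tau_i$, a mechanism that does not involve $\theta$. So \eqref{mask} also holds for the \emph{report} $(t,Y_1,\dots,Y_n)$ of an arm.

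Let $Q$ be uniform on $[0,h_1]^p$, where $h_1^{-p}\le\Lambda$. Since $R$ is an integer,
\[
\int m_\theta\,dQ=\lambda\int f_0\,dQ+c_4\lambda\bar\theta,\qquad c_4=\eta\int g(R\one^\top z)\zeta(z)\,dz>0,
\]
where $\bar\theta$ is the average of the $\theta_I$. For every $\theta$, the distribution of the target data is within $C\lambda n_{Tj}^{1/2}$ in total variation of its distribution under $\lambda f_0$.

\emph{Step 3: a prior on the source distributions.} Put $\mu_I=(K/2)\Gamma(I)^n$. Then $\mu_I\le Kh^{np}/2$ and $\sum_I\mu_I\le(K/2)\Gamma([0,1]^p)^n\le K/40$. Given $\theta$ and nonnegative integers $N_I'$, generate independently:
\begin{itemize}
\item a Poisson$(K/2)$ number of arms with distribution $\Gamma$;
\item arms whose distributions form a Poisson process with intensity $(K/2)\Pi_\theta$;
\item $N_I'$ arms with distribution $\Gamma_I$, for each $I\in\cI$.
\end{itemize}
Complete the list to length $K$ with arms concentrated at one fixed point of $\cZ$, and shuffle it. If there are already more than $K$ arms, set the estimate to zero.

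Below, the $N_I'$ are either zero or independent Poisson$(\mu_I)$ variables. The number of generated arms is then stochastically at most Poisson$(0.65K)$. Let $\mathcal G$ be the event that this number is at most $K$ and that at least $K/4$ arms have distribution $\Gamma$. For large $K$, $\Pr(\mathcal G)\ge19/20$. On $\mathcal G$, condition (C2) holds. Given $\theta$ and the list of distributions, the data then follow a model in the class.

The reports of the first two kinds of arms form a Poisson process whose intensity is $K/2$ times \eqref{mask}. This process is a superposition of independent Poisson processes, one for each term on the right side. The process for $\nu$, the completion and the shuffle can be simulated without knowing $\theta$ or the $N_I'$. The source data are thus a fixed randomization of the following \emph{reduced data}: for each $I$, a list of $N_I+N_I'$ independent reports of arms with distribution $\Gamma_I$, where the $N_I$ are independent Poisson$(\mu_I)$ variables. Each report for $I$ depends on $\theta$ only through $\theta_I$.

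Suppose that we have two priors $\pm$ on $(\theta,N')$ with these properties:
\begin{enumerate}
\item[(P1)] the distributions of the reduced data are within $1/4$ in total variation;
\item[(P2)] under prior $\pm$, we have $\pm\bar\theta\ge1/4$ with probability at least $19/20$.
\end{enumerate}
If $\lambda^2\le c/n_{Tj}$, Step 2 shows that the distributions of all the data are within $1/2$. Consider the test that compares a given estimate with $\lambda\int f_0\,dQ$. Its two error probabilities sum to at least $1/2$. Hence the two probabilities that $\mathcal G$ holds and the estimation error is at least $c_4\lambda/4$ sum to at least $1/2-4/20$. It follows that $\risk\ge c\lambda^2$.

\emph{Step 4: constant signs.} Take $N_I'=0$, and $\theta_I=\pm1$ for all $I$ under prior $\pm$. Let $h_1$ be the smallest dyadic number that is at least $\max(h,\Lambda^{-1/p})$. The divergence between the reduced data is at most
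\[
Cn\lambda^2\sum_I\mu_I\le C\lambda^2K(h_1/h)^ph^{np}\le C\lambda^2/V(h).
\]
So (P1) holds if $\lambda^2\le cV(h)$, and (P2) is trivial. For every dyadic $h$ we obtain
\begin{equation}\label{low1}
\risk\ge c\min\{L^2h^{2s},\,V(h),\,n_{Tj}^{-1}\}.
\end{equation}

\emph{Step 5: parity signs.} This step uses alternating signs of Poisson counts, a device that goes back to \citet{gt}. Let $h_1=1$, and let $h$ be $h_0=K^{-1/(np)}$ rounded down to a dyadic number. Then $\mu_I\le1/2$. Draw independent $N_I'\sim{\rm Poisson}(\mu_I)$, and set $\theta_I=\pm(-1)^{N_I'}$ under prior $\pm$.

Given $N_I+N_I'=l\ge1$, the count $N_I'$ is Binomial$(l,1/2)$, so $\theta_I$ is a fair sign under both priors. If $N_I+N_I'=0$, the cube has no reports. The cubes are independent, so the reduced data have exactly the same distribution under the two priors. On the other hand, $\pm\E\theta_I=e^{-2\mu_I}\ge e^{-1}$ and $\Var[\bar\theta]\le h^p$. Chebyshev's inequality gives (P2) for large $K$. Therefore
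\begin{equation}\label{low2}
\risk\ge c\min\{L^2h_0^{2s},\,n_{Tj}^{-1}\}.
\end{equation}

\emph{Step 6: conclusion.} The function $V$ is continuous and decreasing, $V(0+)=\infty$ and $V(1)<L^2$. So $L^2h_*^{2s}=V(h_*)$ for some $h_*\in(0,1)$. If $h_*\ge h_0$, then $r(K)\le2L^2h_*^{2s}$, and we apply \eqref{low1} with $h_*$ rounded down to a dyadic number. If $h_*<h_0$, then $r(K)\le2L^2h_0^{2s}$, and we apply \eqref{low2}. In both cases $\risk\ge c\min\{r(K),n_{Tj}^{-1}\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
(i) Step 1 above covers bounded $K$. For large $K$, repeat Steps 2 and 3 with $h=h_1=1$, $N_I'=0$, $\theta=\pm1$ and the last assertion of Lemma~\ref{lem2}. The reduced data are now empty, so (P1) holds. Take $\lambda^2=c\min(L^2,n_{Tj}^{-1})$.

(ii) Only the first covariate varies, and it takes values in $\{0,\pm1,\pm2,\pm3\}$. For $\theta=\pm1$, let $m^\theta$ be a bounded smooth function equal to $1$ at $1,2,3$, to $-1$ at $-1,-2,-3$, and to $\theta$ at $0$. Let $Y=m^\theta(X)$ in the control arms. Then $\delta_T=-\theta$, and the target data do not depend on $\theta$.

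Put $e_x=(1,x,x^2,{\rm sign}\,x)$ for $x\ne0$, and $e_0^\theta=(1,0,0,\theta)$. The AD of an arm are determined by the sum of these vectors over its participants. Third differences annihilate quadratics, so
\[
e_0^\theta=\sum_{x\ne0}\beta_x^\theta e_x,\qquad(\beta^\theta_\theta,\beta^\theta_{2\theta},\beta^\theta_{3\theta})=(3,-3,1),\quad\beta_x^\theta=0\text{ otherwise}.
\]

Put $u=\lfloor n/20\rfloor$ and $t_0=u+(n-u/3)/6$, so that $t_0>4u$. Let $A,A'$ be Poisson$(u/6)$ variables. For each of the six points $x\ne0$, let $N_x$ be the number of arrivals in $[0,t_0]$ of a unit-rate Poisson process. All of these are independent. Under $\theta$, place $A$ participants at $0$ and $N_x-u+A'\beta_x^{-\theta}$ participants at $x$, allowing negative counts for the moment. The sum of the vectors is
\[
\sum_{x\ne0}(N_x-u)e_x+Ae_0^\theta+A'e_0^{-\theta},
\]
and its distribution does not depend on $\theta$. Its first coordinate is a Poisson$(n+6u)$ variable minus $6u$. By Stirling's formula, the event $\mathcal N$ that this coordinate equals $n$ has probability at least $cn^{-1/2}$.

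Let $\mathcal G_\theta$ be the event that $A'\le u/3$ and all counts are nonnegative. If $A'\le u/3$, then $l_x=u-A'\beta_x^{-\theta}$ lies in $[0,2u]$. Chernoff's bound gives $\Pr(\mathcal G_\theta^c)\le Ce^{-cn}$.

Let $T_x$ be the time of the $l_x$-th arrival at $x$, with $T_x=0$ if $l_x=0$. Then $\mathcal G_\theta=\{A'\le u/3,\ T_x\le t_0\text{ for all }x\}$. Condition on $A'$ and the $T_x$ within this event. By the strong Markov property, the seven counts are independent Poisson variables with means $u/6$ and $t_0-T_x$. Conditioning further on $\mathcal N$ makes them multinomial. The probability of the point $0$ is at least $(u/6)/(n+6u)\ge1/200$ for large $n$.

Thus, given $\mathcal N\cap\mathcal G_\theta$, the counts are those of an i.i.d.\ sample from a random admissible distribution. Use this mixture independently for each arm. Given $\mathcal N$ alone, the sum of the vectors has the same distribution under both signs. Conditioning on $\mathcal G_\theta$ as well changes it by at most $Cn^{1/2}e^{-cn}$ in total variation. The two distributions of all the data are therefore within $CK_0n^{1/2}e^{-cn}$, which tends to zero if $C_0>1/c$. The two values of $\delta_T$ differ by $2$, and the claim follows.
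\end{proof}

\end{document}
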